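# Approximability of Bayesian Active Search over Finite Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian active search spends a budget of $T$ label queries to find as many positive points as possible in a pool. For unrestricted priors, no efficient policy is within a constant factor of the Bayes-optimal one. We determine the approximability of the problem when the prior is supported on $m$ labelings, with arbitrary weights and correlations.

In quasi-polynomial time, the best ratio is $2^{\Theta(\sqrt{\log m})}$. In polynomial time, ratio $O(m^\varepsilon)$ is attainable for every fixed $\varepsilon>0$, while $m^{o(1)}$ is not. When $T\ge m^\varepsilon$, the best polynomial-time ratio is a constant, $2^{\Theta(1/\varepsilon)}$. The lower bounds hold under standard complexity assumptions. All three upper bounds come from one recursive planner, which never exceeds the budget and is analyzed against a *discounted* version of the optimal policy.

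## 1 Introduction

**Active search.** In drug and materials discovery, a few members of a large pool are valuable and each test is expensive. Garnett et al. [1] formulated this as a Bayesian decision problem: given a joint prior on the labels, choose $T$ queries adaptively to maximize the expected number of positives found. The optimal policy often tests unpromising points because their labels indicate where other positives lie.

**The hardness barrier.** Jiang et al. [2] proved that no polynomial-time policy with oracle access to posterior probabilities has a constant approximation ratio. Related impossibility results hold for cost-effective search [4] and for search with diminishing returns [5]. These results leave open which priors admit efficient policies with guarantees.

**Finite hypothesis classes.** We study the basic case in which the prior is supported on $m$ labelings. It includes ensembles of classifiers, particle approximations of a posterior, and every prior over a class of bounded VC dimension. For such priors, minimizing the cost of reaching a goal has logarithmic approximation algorithms [7, 8, 9]. Their guarantees do not transfer to a fixed budget, because a slightly slower policy may run out of queries before it collects anything. To our knowledge, no ratio of the form $m^{\varepsilon}$ for arbitrarily small $\varepsilon$ was known for the budgeted problem.

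**Our contributions.** We give matching upper and lower bounds in three regimes.

*Table 1: Three approximation regimes. QP denotes quasi-polynomial time.*

| Regime | Ratio attained | Ratio excluded | Unless |
|---|---|---|---|
| $T\ge m^\varepsilon$, polynomial time | $2^{O(1/\varepsilon)}$ | $2^{o(1/\varepsilon)}$ | P = NP |
| Any $T$, polynomial time | $O(m^\varepsilon)$ for every fixed $\varepsilon$ | $m^{o(1)}$ | FPT = W[1] |
| Any $T$, quasi-polynomial time | $2^{O(\sqrt{\log m})}$ | $2^{o(\sqrt{\log m})}$ | NP ⊆ QP |

The planner looks ahead over a small number of *surprises*, meaning outcomes that eliminate almost all remaining hypotheses. Many queries may pass between two surprises. The lower bounds hold for explicitly listed priors, where posterior inference is easy, so they isolate the difficulty of planning.

## 2 Setup and background

The pool is $[n]$, with $n\ge2$, and the budget is $T\le n$. A labeling $y\in\{0,1\}^n$ is drawn from a prior $p$ whose support $\mathcal Y$ has size $m\ge2$. We call the elements of $\mathcal Y$ *scenarios*. Querying $x$ reveals $y_x$.

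The value of a policy is the expected number of distinct positive points that it queries, and $\mathrm{OPT}$ is the largest value attainable with $T$ queries. A policy has *ratio* $\alpha$ if its value is at least $\mathrm{OPT}/\alpha$. We write $\log$ for $\log_2$.

### 2.1 Myopic search

The one-step policy queries the point with the largest posterior probability of being positive. A small support does not make it competitive.

For even $T$, take $T$ scenarios of probability $2/(3T)$ with one positive each, and $T$ scenarios of probability $1/(3T)$ with $T$ positives each. Let all these positive sets be disjoint. The one-step policy searches the singletons and has value $2/3$. Testing one point from each of $T/2$ large sets, and exploiting a success, has value at least $T/12$. The ratio is therefore at least $m/16$.

### 2.2 Planning over surprises

It is convenient to separate gathering information from collecting positives. A *plan* is a decision tree whose internal nodes are queries and whose leaves are decisions. A decision $d$ has utility $u(d,y)\ge0$. In active search, a decision is a set of points and its utility is the number of positives that it contains.

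For $S\subseteq\mathcal Y$, let $S^{x,o}=\{y\in S:y_x=o\}$. Let $\mathrm{Decide}(S)$ return a good decision for $S$. In active search, it returns the $\lceil T/4\rceil$ points with the largest $p(S^{x,1})$. For an integer $k\ge1$, set
$$
\delta=m^{-1/k},\qquad \tau=\lceil T/(2k)\rceil .
$$
Let $A(S)$ be the utility of $\mathrm{Plan}(S)$, summed over $y\in S$ with weights $p(y)$. These weights are never renormalized.

> **Algorithm 1: $\mathrm{Plan}(S)$**
>
> 1. If $|S|\le1$, return the leaf $\mathrm{Decide}(S)$.
> 2. For each $x$, let $b_x$ be a label $o$ that maximizes the cardinality $|S^{x,o}|$.
> 3. **Split.** If some $x$ has $|S^{x,b_x}|\le(1-\delta)|S|$, return the plan that queries $x$ and follows $\mathrm{Plan}(S^{x,o})$ on outcome $o$.
> 4. **Scan.** Otherwise put $R_0=S$. For $i=1,\dots,\tau$, choose
> $$x_i\in\arg\max_x\sum_{o\ne b_x}A(R_{i-1}^{x,o}),\qquad R_i=R_{i-1}^{x_i,b_{x_i}}.$$
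> 5. Return the plan that queries $x_1,\dots,x_\tau$ in order. At the first outcome $o\neq b_{x_i}$, it switches to $\mathrm{Plan}(R_{i-1}^{x_i,o})$. If there is no such outcome, it ends with $\mathrm{Decide}(R_\tau)$.

A surprise is an outcome $o\ne b_{x_i}$ during a scan. The search policy follows $\mathrm{Plan}(\mathcal Y)$ and then queries the points in the resulting decision.

## 3 An approximation analysis based on surprises and discounting

### 3.1 Standing assumptions

Appendix A gives the formal model. Its content is as follows.

- **(A1)** A scenario determines every label. We assume no independence, geometry or submodularity.
- **(A2)** The input lists the scenarios and their probabilities. Section 4.1 treats other forms of access.
- **(A3)** The policy and the benchmark have the same budget.

### 3.2 A generic guarantee

**Theorem 3.1 (Search guarantee, informal).** *For every $k\ge1$, a policy with ratio*
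$$
\max\big\{4\cdot9^k,\ 8(m^{1/k}\ln m+k+1)\big\}
$$
*can be computed in time $n^{O(k)}$ times a polynomial in the input size. The first term alone suffices when $T\ge4(m^{1/k}\ln m+k+1)$.*

The formal statement is Theorem B.4. Corollary B.5 derives the three upper bounds in Table 1.

**Interpretation.** Each split removes at least a $\delta$ fraction of the scenarios, so splits use at most $m^{1/k}\ln m$ queries. Each surprise leaves less than a $\delta$ fraction, so a run contains at most $k$ scans.

A scan has only about $T/(2k)$ queries. Comparing it directly with the optimal policy would lose a factor of order $k$ at each of the $k$ levels. We instead discount the benchmark by $2\tau/(2\tau+1)$ per query, which costs a factor $e^k$ once. Against the discounted benchmark, each level loses only a factor $3$.

### 3.3 Matching lower bounds

**Theorem 3.2 (Exponential loss is necessary, informal).** *There is a constant $c>0$ such that, for all small $\varepsilon$, ratio $2^{c/\varepsilon}$ is NP-hard on instances with $T\ge m^\varepsilon$. Ratio $2^{c\sqrt{\log m}}$ is impossible in quasi-polynomial time unless NP ⊆ QP.*

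The formal statement is Theorem C.2. The construction hides $D$ marks among many copies of a vertex-cover instance. Together, the marks identify a large block of positives. If the graph has no small cover, a policy locates nearly all the marks with probability only $2^{-\Omega(D)}$.

**Theorem 3.3 (The running-time exponent must grow, informal).** *Unless FPT = W[1], no polynomial-time algorithm has ratio $m^{o(1)}$.*

The formal statement is Theorem D.3. Polynomial and quasi-polynomial time therefore have different approximation thresholds for this problem.

## 4 How the prior and the utility enter the guarantee

### 4.1 Access to the prior

**Posterior oracle.** Suppose we can compute $\Pr(y_x=1\mid h)$ for any partial labeling $h$ of positive probability. Exploring the tree of label prefixes then lists the prior in at most $mn$ calls.

A class of VC dimension $d$ induces at most $(n+1)^d$ labelings [20]. For fixed $d$ and $\varepsilon$, every prior over such a class therefore admits ratio $O(n^\varepsilon)$ in polynomial time, and a constant ratio when $T\ge n^\varepsilon$.

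**Sampler.** Suppose we can only draw labelings from $p$. The empirical law of $N$ draws is within expected total variation $\frac12\sqrt{m/N}$ of $p$, and all rewards lie in $[0,T]$. A policy with ratio $\alpha$ for the empirical law, stopped after $T$ queries, thus has expected value at least $\mathrm{OPT}/\alpha-T\sqrt{m/N}$.

### 4.2 Other utilities

Theorem B.2 allows any finite label alphabet and any nonnegative utility. It needs only a $\rho$-approximate routine $\mathrm{Decide}$. When $T\ge4(m^{1/k}\ln m+k+1)$, it gives ratio $\rho(3e)^k$ for two further problems.

- **Noise-free Bayesian optimization** over $m$ nonnegative candidate functions. The decision is one point, and $\rho=1$.
- **Search with a nonnegative monotone submodular utility**, as in [5]. Taking $\lceil T/4\rceil$ greedy steps gives $\rho=(1-e^{-1/4})^{-1}<5$ [15].

### 4.3 Related work

**Active search.** Garnett et al. [1] showed that longer lookahead can be arbitrarily better than shorter lookahead. Jiang et al. [2, 3] developed efficient nonmyopic heuristics alongside their hardness theorem. Both of our reductions use clues that encode the location of a block of positives. That layout appears in [2] and in a hardness result of Golovin and Krause [6].

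**Scenario models.** Scenario submodular cover [7], adaptive submodular ranking [8], optimal decision trees [9] and decision-region determination [10] minimize the cost of completing a task. We hold the cost fixed and maximize the utility.

**Algorithmic techniques.** Searching for a disagreement with the majority labeling is classical in exact learning [11] and is also used in [9]. The scan is a form of recursive greedy selection [12, 13]. Discounted and length-constrained objectives are related in work on orienteering [14]. Our analysis combines these ideas to obtain a constant loss per surprise without extra queries.

**Parameterized hardness.** Appendix D checks a witness by random hashing, in the spirit of [18]. Its shares follow the idea of conditional disclosure of secrets [19].

## 5 Conclusion

For priors on $m$ labelings, the approximability of active search is governed by how many surprises a run can contain. Planning over $k$ surprises costs a factor $2^{O(k)}$, and budgets too small for this approach cost a factor of about $m^{1/k}$. Balancing the two gives $2^{O(\sqrt{\log m})}$, which is optimal up to the constant in the exponent unless NP ⊆ QP.

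The main restriction is (A1). Independent label noise can make the support exponentially large, and our bounds are then uninformative. We also do not determine the constants in the exponents of Table 1, or the exact running-time exponent needed for ratio $m^\varepsilon$.

# Appendix

## A Notation and formal assumptions

**Assumption A.1 (Explicit prior).** Labels lie in a finite alphabet, which is $\{0,1\}$ for active search. The input lists the $m$ scenarios and their rational probabilities.

**Assumption A.2 (Decisions).** The set of decisions is finite and $u\ge0$. Define
$$
U(S)=\max_d\sum_{y\in S}p(y)u(d,y).
$$
Utilities can be evaluated in polynomial time. For some $\rho\ge1$, $\mathrm{Decide}(S)$ returns in polynomial time a decision $d$ with $\sum_{y\in S}p(y)u(d,y)\ge U(S)/\rho$.

For a plan $\pi$, let $\pi(y)$ be its decision on $y$, and let $|\pi|_y$ be the number of queries it makes on $y$. Plans may repeat queries. The benchmark is
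$$
\mathrm{VAL}_T=\max_{\pi\text{ of depth}\le T}\ \sum_{y\in\mathcal Y}p(y)u(\pi(y),y).
$$

Our lower bounds concern approximating the number $\mathrm{OPT}$. They apply to efficient deterministic policies because such a policy can be evaluated by running it on every scenario. A randomized policy can be evaluated by repeated simulation, which gives the same conclusions under the randomized versions of the complexity assumptions. Since $\mathrm{OPT}$ is attained by a deterministic policy, we consider only deterministic policies when bounding it.

## B The planner

### B.1 The discounted benchmark

Let $\theta=2\tau/(2\tau+1)$, and define
$$
W(S)=\sup_\pi\sum_{y\in S}p(y)\,\theta^{|\pi|_y}\,u(\pi(y),y),
$$
where the supremum is over all finite plans.

**Lemma B.1 (Properties of the discounted value).**

1. *$W$ is monotone, and $W(S)\le\sum_iW(S_i)$ for every partition $(S_i)$ of $S$.*
2. *$W(\mathcal Y)\ge e^{-k}\,\mathrm{VAL}_T$.*
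3. *Fix any labels $(b_x)$. If $W(R)>U(R)$, then some $x$ satisfies*
$$
\sum_{o\ne b_x}W(R^{x,o})\ge\frac{W(R)}{2\tau}.
$$

*Proof.* Part 1 holds because $W$ is a supremum of nonnegative additive set functions. Part 2 follows from $\theta^T\ge e^{-T/(2\tau)}\ge e^{-k}$.

For part 3, every plan is a leaf or begins with a query. Hence
$$
W(R)\le\max\Big\{U(R),\ \theta\max_x\sum_oW(R^{x,o})\Big\}.
$$
Suppose $W(R)>U(R)$, and let $x$ attain the inner maximum. Monotonicity gives $W(R^{x,b_x})\le W(R)$, so
$$
(\theta^{-1}-1)W(R)\le\sum_{o\ne b_x}W(R^{x,o}).
$$
Finally, $\theta^{-1}-1=1/(2\tau)$. ∎

### B.2 Formal planning theorem

**Theorem B.2 (Planning guarantee).** *Under Assumptions A.1 and A.2, $\mathrm{Plan}(\mathcal Y)$ makes at most $m^{1/k}\ln m+T/2+k$ queries on every scenario, and*
$$
A(\mathcal Y)\ge\frac{\mathrm{VAL}_T}{\rho\,(3e)^k}.
$$
*It is computed in time $(n\tau+2)^k$ times a polynomial in the input size.*

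*Proof.* A recursive call made by a split has at most $(1-\delta)|S|$ scenarios. A scan occurs only when $|S\setminus S^{x,b_x}|<\delta|S|$ for every $x$, so each of its recursive calls has fewer than $\delta|S|$ scenarios. In particular, the recursion terminates.

*Queries.* Along the path of a scenario $y$, the current set contains $y$. If the path has $s$ splits, then $(1-\delta)^sm\ge1$, so $s\le\delta^{-1}\ln m$. A $(k+1)$-th scan would start from fewer than $\delta^km=1$ scenarios, which is impossible. Scans therefore use at most $k\tau\le T/2+k$ queries.

*Value.* We prove by induction on $|S|$ that, for every integer $j\ge0$,
$$
|S|\le\delta^{-j}\quad\Longrightarrow\quad W(S)\le\rho\,3^jA(S).\tag{1}
$$
If $|S|\le1$, then $W(S)=U(S)\le\rho A(S)$. Assume now that $|S|\ge2$, which forces $j\ge1$.

If the algorithm splits at $x$, Lemma B.1(1) and the induction hypothesis give
$$
W(S)\le\sum_oW(S^{x,o})\le\rho3^j\sum_oA(S^{x,o})=\rho3^jA(S).
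$$

If the algorithm scans, put
$$
\lambda=\rho3^{j-1},\qquad g_i=\sum_{o\ne b_{x_i}}A(R_{i-1}^{x_i,o}),\qquad G=\sum_{i=1}^\tau g_i .
$$
By construction, $A(S)\ge G+U(R_\tau)/\rho$. For every $i$, every $x$ and every $o\ne b_x$, the set $R_{i-1}^{x,o}$ has size less than $\delta^{-(j-1)}$. The induction hypothesis gives
$$
W(R_{i-1}^{x,o})\le\lambda A(R_{i-1}^{x,o}).\tag{2}
$$
The sets $R_{i-1}^{x_i,o}$ with $o\ne b_{x_i}$, together with $R_\tau$, partition $S$. Thus
$$
W(S)\le\lambda G+W(R_\tau).\tag{3}
$$
If $W(R_\tau)\le U(R_\tau)$, then (3) gives $W(S)\le\lambda A(S)$, because $\rho\le\lambda$.

Otherwise, let $x$ be the point that Lemma B.1(3) supplies for $R_\tau$. For each $i$, the choice of $x_i$, inequality (2) and the inclusion $R_\tau\subseteq R_{i-1}$ give
$$
\lambda g_i\ \ge\ \lambda\sum_{o\ne b_x}A(R_{i-1}^{x,o})\ \ge\ \sum_{o\ne b_x}W(R_\tau^{x,o})\ \ge\ \frac{W(R_\tau)}{2\tau}.
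$$
Summing over $i$ yields $W(R_\tau)\le2\lambda G$. By (3), $W(S)\le3\lambda G\le\rho3^jA(S)$. This proves (1). The value bound follows from the case $j=k$ and Lemma B.1(2).

*Time.* We claim that a nonempty set $S$ with $|S|\le\delta^{-j}$ generates at most $a_j|S|$ calls on nonempty sets, where $a_0=1$ and $a_j=2+n\tau a_{j-1}$.

Every split has at least two nonempty children. The splits that precede the first scans therefore account for at most $2|S|$ calls, and they partition $S$ into cells. Within one cell, each of the $n\tau$ pairs $(i,x)$ generates calls on disjoint subsets of that cell, each of size at most $\delta^{-(j-1)}$. This proves the claim by induction on $j$.

Finally, $a_k\le(n\tau+2)^k$, and each call does polynomial work outside its recursive calls. ∎

### B.3 Application to active search

The next lemma rests on the known fact that greedy selection approximately maximizes the probability of finding at least one positive [3].

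**Lemma B.3 (Small budgets).** *A policy with ratio $2T$ can be computed in polynomial time.*

*Proof.* Let $\phi(X)$ be the probability that $X$ contains a positive. This is a coverage function, so the greedy algorithm finds a set $X$ of size $T$ with $\phi(X)\ge(1-1/e)\max_{|X'|\le T}\phi(X')$ [15].

Let $X^\star$ be the set that the optimal policy queries when every answer is negative. That policy finds a positive exactly when $X^\star$ contains one, so $\mathrm{OPT}\le T\phi(X^\star)$. Querying $X$ has value at least $\phi(X)\ge\mathrm{OPT}/(2T)$. ∎

**Theorem B.4 (Formal search guarantee).** *Let $T_k=4(m^{1/k}\ln m+k+1)$. A deterministic algorithm, running in time $n^{O(k)}$ times a polynomial in the input size, computes a policy with at most $T$ queries. Its ratio is at most $4\cdot9^k$ if $T\ge T_k$, and at most $2T$ otherwise.*

*Proof.* If $T<T_k$, use Lemma B.3.

Otherwise, let the decisions be the sets $X$ of size at most $T$, with $u(X,y)=\sum_{x\in X}y_x$. Then $U(S)$ is the sum of the $T$ largest numbers $p(S^{x,1})$. Choosing the $\lceil T/4\rceil$ largest satisfies Assumption A.2 with $\rho=4$. Labeling each leaf of the optimal policy by its set of queried points shows that $\mathrm{VAL}_T\ge\mathrm{OPT}$.

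Follow $\mathrm{Plan}(\mathcal Y)$ and then query its decision. By Theorem B.2, the value is at least $\mathrm{OPT}/(4(3e)^k)$, and $3e<9$. The number of queries is at most
$$
m^{1/k}\ln m+T/2+k+T/4+1\le T.\qquad∎
$$

**Corollary B.5 (Three regimes).** *Fix $\varepsilon\in(0,1]$. In polynomial time, one can attain ratio $O_\varepsilon(m^\varepsilon)$ on all instances and ratio $2^{O(1/\varepsilon)}$ on instances with $T\ge m^\varepsilon$. Ratio $2^{O(\sqrt{\log m})}$ is attainable in time $n^{O(\sqrt{\log m})}$ times a polynomial in the input size.*

*Proof.* The ratio in Theorem B.4 is at most $\max\{4\cdot9^k,2T_k\}$. Taking $k=\lceil2/\varepsilon\rceil$ gives the first claim.

With the same $k$, the conditions $m^\varepsilon\le T<T_k$ imply
$$
T<4\big(\varepsilon^{-1}\sqrt T\ln T+k+1\big),
$$
and hence $T=O(\varepsilon^{-3})$. So when $T\ge m^\varepsilon$, both cases of Theorem B.4 give ratio $2^{O(1/\varepsilon)}$.

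For the last claim, take $k=\lceil\sqrt{\log m}\rceil$. ∎

## C Hardness from vertex cover

We use the following result [16]. There is a constant $\gamma\in(0,1)$ such that, given a graph $(V,E)$ of maximum degree three and an integer $K$, it is NP-hard to distinguish these cases:

- **Yes:** some vertex cover has size at most $K$.
- **No:** every vertex cover has size at least $(1+\gamma)K$.

We delete isolated vertices. We may also assume that $|E|\le3K$ and that $K$ exceeds any fixed constant, since the remaining instances are easy. In particular, $K\ge4/\gamma$.

**Construction.** For an integer $D\ge2$, put $B=2^DK$ and $T=(K+1)B$. Place $D$ numbered *marks* independently and uniformly in the set of *cells* $E\times[B]$. Let $Z\subseteq[B]$ be the set of second coordinates of the marked cells. The pool has two kinds of points.

- A *clue* $(v,z)\in V\times[B]$ is positive if and only if some marked cell $(e,z)$ has $v\in e$.
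- Each nonempty $Z'\subseteq[B]$ with $|Z'|\le D$ has a *prize block* of $B$ points. These points are positive if and only if $Z'=Z$.

The instance has $m\le(3KB)^D$, and it can be written down in time $(KB)^{O(D)}$.

**Lemma C.1 (Gap).** *There are constants $c_1>0$ and $D_0$ such that the following holds for $D\ge D_0$. In the Yes case, $\mathrm{OPT}\ge B$. In the No case, $\mathrm{OPT}\le2^{-c_1D}B$.*

*Proof.* In the Yes case, query $C\times[B]$ for a cover $C$ of size at most $K$. This determines $Z$, and the remaining queries collect its block.

In the No case, fix a policy and extend it arbitrarily to impossible histories. Its *muted run* is the run in which clues are answered truthfully and every prize query is answered $0$. The true and muted runs agree until the first positive prize query. Hence the true run finds a prize only if the muted run queries the block of $Z$.

*Many cells remain closed.* The muted run can be simulated by opening cells one at a time, where opening a cell reveals the marks in it. To answer the clue $(v,z)$, open every still-closed cell $(e,z)$ with $v\in e$.

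Call $z$ *light* if at most $(1+\gamma/2)K$ clues $(v,z)$ are queried. The fraction of light indices is at least
$$
1-\frac{K+1}{(1+\gamma/2)K}\ \ge\ 1-\frac{1+\gamma/4}{1+\gamma/2}\ \ge\ \frac\gamma6 .
$$
For a light $z$, the queried vertices leave at least $\gamma K/2\ge\gamma|E|/6$ edges uncovered, because adding one endpoint of each uncovered edge would give a cover.

Put $\beta=\gamma^2/36$, $M=|E|B$ and $M_0=\lceil\beta M\rceil$. On every run, at least $M_0$ cells remain closed. Open further cells in a fixed order until exactly $M_0$ remain.

*Marks in closed cells are uniform.* Let $J\subseteq[D]$ be the set of marks in closed cells. For a given $J$, the opening transcripts correspond bijectively to assignments of the other marks to the $M-M_0$ opening steps. Each such transcript has probability
$$
M^{-(D-|J|)}(M_0/M)^{|J|}.
$$
It follows that $|J|$ is binomial with parameters $D$ and $M_0/M$, so
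$$
\Pr(|J|\le1)\le D(1-\beta)^{D-1}.
$$
Given the transcript, the marks in $J$ are independent and uniform on the closed cells.

*The block is unlikely to be queried.* Fix a transcript with $|J|\ge2$. It determines the at most $T$ blocks that the muted run queries. For any one of them, $Z=Z'$ requires the first two marks of $J$ to lie in $E\times Z'$. This has conditional probability at most $(D|E|/M_0)^2\le(D/(\beta B))^2$.

At most $2D$ clues are positive. Since $T/B^2\le2\cdot2^{-D}$, we obtain
$$
\frac{\mathrm{OPT}}B\ \le\ \frac{2D}{2^D}+D(1-\beta)^{D-1}+\frac{2D^2}{\beta^22^D}.
$$
For a suitable $c_1>0$ and all large $D$, the right side is at most $2^{-c_1D}$. ∎

**Theorem C.2 (Formal exponential loss).** *There are constants $c,\varepsilon_0>0$ with the following properties.*

1. *For every fixed $\varepsilon\in(0,\varepsilon_0]$, approximating $\mathrm{OPT}$ within $2^{c/\varepsilon}$ is NP-hard on instances with $T\ge m^\varepsilon$.*
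2. *Unless NP ⊆ QP, no quasi-polynomial-time algorithm approximates $\mathrm{OPT}$ within $2^{c\sqrt{\log m}}$.*

*Proof.* Take $c=c_1/4$.

For part 1, let $D=\lfloor1/(2\varepsilon)\rfloor$. For small $\varepsilon$, we have $D\ge\max\{D_0,1/(3\varepsilon)\}$. The reduction takes polynomial time, and $m\le(3T)^D\le T^{2D}$ gives $T\ge m^\varepsilon$. The gap is $2^{c_1D}>2^{c/\varepsilon}$.

For part 2, let $D=\lceil\log K\rceil$. Then $3KB\le2^{4D}$, so $\log m\le4D^2$. The gap is at least $2^{(c_1/2)\sqrt{\log m}}$. The reduction takes time $2^{O(\log^2K)}$, and its composition with a quasi-polynomial-time algorithm is still quasi-polynomial. ∎

## D Hardness from multicolored clique

Multicolored Clique asks whether a graph on $N$ vertices, colored with $\kappa\ge2$ colors, has a clique with one vertex of each color. It is W[1]-hard with parameter $\kappa$ [17].

We use its standard encoding as a zero-sum problem. Give the vertices distinct binary names, and create one block of coordinates for each ordered pair $(i,j)$ of distinct colors. Form the following lists of binary vectors, with zeros in all unspecified blocks.

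- For each color $i$, take one vector per vertex of that color, with the vertex's name in every block $(i,j)$.
- For each pair $\{i,j\}$, take one vector per edge between these colors. It has the name of the endpoint of color $i$ in block $(i,j)$, and the name of the other endpoint in block $(j,i)$.

This gives $r=\kappa+\binom\kappa2$ lists of vectors in $\mathbb F_2^b$, where we pad to $b=\kappa^2\lceil\log N\rceil$. A multicolored clique exists if and only if some choice of one vector from each list sums to zero. We call this the Yes case. A *column* is a pair $(i,v)$ with $v$ in the $i$-th list. Give the columns distinct names in $\mathbb F_2^b$.

**Construction.** Let $\Lambda\ge b$ be a power of two, sufficiently large in terms of $r$. Put
$$
L=\Lambda^{r+2},\qquad q=\Lambda L,\qquad Q=q^{r+3},\qquad a=\log Q,\qquad T=(r+2)L .
$$
For $t\in\mathbb F_Q$ and $v\in\mathbb F_2^b$, let $h_t(v)=\sum_{j=1}^bv_jt^j$. This map is additive in $v$. For $v\ne0$, it takes any given value for at most $b$ choices of $t$.

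Draw $t,t',s_1,\dots,s_r\in\mathbb F_Q$ and a polynomial $f$ of degree at most $r$ over $\mathbb F_Q$, all independently and uniformly. Let $s=\sum_is_i$. Identify field elements with $a$-bit strings. For a column $c=(i,v)$, define
$$
\mathrm{share}(c)=s_i+h_t(v),\qquad
\mathrm{key}(c)=\text{the first }\log q\text{ bits of }f\big(h_{t'}(\mathrm{name}(c))\big).
$$
We regard keys as elements of $[q]$. The pool again has two kinds of points.

- A *clue* is a triple $(c,w,\ell)$ with $w\in[q]$ and $0\le\ell\le a$. It is positive if and only if $w=\mathrm{key}(c)$ and either $\ell=0$ or bit $\ell$ of $\mathrm{share}(c)$ is $1$.
- Each element of $\mathbb F_Q$ has a *prize block* of $L$ points. Only the block of $s$ is positive.

The support size satisfies $m\le Q^{2r+3}=\Lambda^{g}$, where $g=(2r+3)(r+3)^2$.

The keys are independent of the shares. For any fixed set of at most $r+1$ columns, the hashed names are distinct except with probability at most $r^2b/Q$. When they are distinct, the keys of these columns are independent and uniform.

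**Lemma D.1 (Few shares hide the prize).** *In the No case, a procedure that adaptively reads at most $r$ shares outputs $s$ with probability at most $b/Q$.*

*Proof.* Condition on the procedure's transcript. If it reads no share from some list $i$, then $s_i$ remains uniform and independent of the other variables. So $s$ is uniform.

Otherwise it reads exactly one column $(i,v_i)$ from each list. For each $t$, exactly one tuple $(s_1,\dots,s_r)$ produces this transcript, so $t$ remains uniform. The sum of the shares is $s+h_t(\sum_iv_i)$, and $\sum_iv_i\ne0$ in the No case. Each value of $s$ therefore has conditional probability at most $b/Q$. ∎

**Lemma D.2 (Gap).** *There are computable constants $C_r$ and $\Lambda_r$ such that the following holds for $\Lambda\ge\max\{b,\Lambda_r\}$. In the Yes case, $\mathrm{OPT}\ge\Lambda^2/2$. In the No case, $\mathrm{OPT}\le C_r\Lambda$.*

*Proof.* Choose $\Lambda_r$ so that $\Lambda\ge r+2$, $ra\le L$ and $r^2b/Q\le1/2$.

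In the Yes case, take $r$ columns, one per list, whose vectors sum to zero. In each of them, query $(c,w,0)$ for all $w\le L$. With probability at least $\Lambda^{-r}/2$, this finds all $r$ keys. At most $ra$ further queries read the shares, whose sum is $s$, and $L$ more collect the prize. Thus $\mathrm{OPT}\ge\Lambda^{-r}L/2=\Lambda^2/2$.

In the No case, fix a policy and extend it arbitrarily to impossible histories. The policy *unlocks* a column $c$ when it first queries a point $(c,\mathrm{key}(c),\ell)$. It *succeeds* at the first time that it has unlocked $r+1$ columns or found a positive prize point. Without success, it finds at most $r(a+1)$ positives.

For a successful run, let $I$ consist of the time of success and all earlier unlocking times. Then $1\le|I|\le r+1$, so there are at most $T^{r+1}$ possible sets $I$.

For each fixed $I$, define a *scripted run* up to time $\max I$ by these rules:

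- A clue query $(c,w,\ell)$ at a time in $I$ declares $w$ to be the key of $c$.
- Clues in a column with a declared key are answered using that key and the true share.
- All other queries are answered $0$.

The scripted run depends only on the shares. If the true run succeeds with set $I$, then the two runs make the same queries up to time $\max I$. This can happen in two ways.

1. The scripted run declares correct keys for $r+1$ distinct columns. Since the keys are independent of the shares, this has probability at most $q^{-(r+1)}+r^2b/Q$.
2. The last query of the scripted run lies in the block of $s$. The run has read at most $r$ shares before that query, so Lemma D.1 bounds the probability by $b/Q$.

A successful run earns at most $T$. A union bound over $I$ gives
$$
\mathrm{OPT}\le r(a+1)+T^{r+2}\left(q^{-(r+1)}+\frac{(r^2+1)b}{Q}\right).
$$
Here $a=(r+3)^2\log\Lambda$ and $T^{r+2}q^{-(r+1)}=(r+2)^{r+2}\Lambda$. Also $T^{r+2}b/Q\le1$, because $T\le q$ and $b\le q$. Hence $\mathrm{OPT}\le C_r\Lambda$ for a computable $C_r$. ∎

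**Theorem D.3 (Formal running-time barrier).** *Unless FPT = W[1], there is no computable function $F$, constant $C$ and algorithm that, given $k$, approximates $\mathrm{OPT}$ within $F(k)\,m^{1/k}$ in time $F(k)\cdot(\text{input size})^C$.*

*In particular, under the same assumption, no polynomial-time algorithm has ratio $m^{\varepsilon(m)}$ for a computable nonincreasing function $\varepsilon(m)\to0$.*

*Proof.* Suppose such an algorithm exists, and take $k=2g$. Let $\Lambda$ be the least power of two that exceeds $b$, $\Lambda_r$ and $(2C_rF(k))^2$. The algorithm's ratio on our instance is at most
$$
F(k)\sqrt\Lambda<\Lambda/(2C_r).
$$
By Lemma D.2, it decides Multicolored Clique.

There are at most $N+N^2$ columns, so the instance can be built in time $N^{O(1)}\Lambda^{O(g)}$. The number $\Lambda$ is at most $\lceil\log N\rceil$ times a computable function of $\kappa$. Moreover, $(\log N)^{O(g)}$ is at most $N$ times a computable function of $g$. The total time is thus a computable function of $\kappa$ times $N^{O(1)}$, which gives FPT = W[1].

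For the last claim, compute for each $k$ an integer $m_k$ with $\varepsilon(m_k)\le1/k$, and choose $F(k)\ge1$ to bound the ratio for all $m\le m_k$. The first claim then applies. ∎
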